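# Demographic Parity for Dynamic Treatment Regimes: Minimax Regret in Finite Markov Models and a Square-Root Law for the Value Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime satisfies demographic parity if its whole treatment sequence is independent of the sensitive attribute. With $T$ stages, this imposes exponentially many constraints on counterfactual distributions. We study Markov models with $K$ states and a known bounded outcome function. The data are $n$ unconfounded trajectories per group, with unknown propensities, and each state–treatment pair has probability at least $\lambda$ at each stage. We construct a procedure that meets any prescribed disparate impact level exactly, at every sample size, when probabilities are averaged over the training sample. For fixed numbers of groups and treatments, its regret against the best regime at that level is $O(\sqrt{TK/(n\lambda)})$. For two groups, binary treatments, $T\gtrsim\log^2K$ and $\lambda\lesssim 1/K$, we prove a matching lower bound that also covers approximately fair procedures. Finally, for two groups, binary treatments and arbitrary covariates, parity costs at most $\sqrt{TW/2}$ in value, where $W$ is the Wasserstein distance between the groups' laws of potential treatment contrasts. The order $\min\{1,\sqrt{TW}\}$ is sharp for every $T\ge2$, whereas the loss is at most linear in $W$ for a single stage.

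## 1 Introduction

Chronic care, training programs and social assistance involve sequences of decisions. Dynamic treatment regimes extend individualized treatment rules (ITRs) to such settings by adapting each decision to the individual's history (Murphy, 2003; Robins, 2004). A regime that maximizes the mean outcome may send different demographic groups along very different paths.

For a single decision, demographic parity is well understood. Chzhen et al. (2020) and Xian et al. (2023) described optimal fair predictors through Wasserstein barycenters. Chzhen and Schreuder (2022) used ranks to obtain exact parity, averaged over the sample. Fair treatment rules were studied by Kim and Zubizarreta (2023), Frauen et al. (2024) and, for several treatments, Chen et al. (2026). Our starting point is Cui et al. (2025), who transport a decision function to a barycenter and trade value against disparate impact. They ask whether independence can be guaranteed and whether the value loss can be controlled. They leave multiple treatments and dynamic regimes open, and suggest applying their transport at each stage.

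Work on sequential fairness has equalized cumulative rewards (Wen et al., 2021), imposed parity at each stage separately (Deng et al., 2023), or pursued counterfactual fairness (Zhang et al., 2026). Cundy et al. (2024) penalize the information that actions reveal about a sensitive variable, using policy gradients. Acciaio et al. (2024) established existence and duality for causal barycenters. To our knowledge, neither a finite-sample parity guarantee nor a minimax rate is available for whole treatment sequences. Single-stage arguments do not carry over, because a correction at one stage changes the later covariates, and early decisions cannot use later information.

Our contributions are as follows. Items (i)–(iii) concern finite Markov models.

- **(i)** We give a post-processing that brings any regime to any prescribed disparate impact level. It is exact when averaged over the training sample, and needs neither propensity scores nor overlap (Theorem 1).
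- **(ii)** Under overlap, and with a plug-in base regime, its regret against the best history-dependent fair regime is $O(\sqrt{TK/(n\lambda)})$ (Theorem 2).
- **(iii)** In the parameter range of Theorem 3, this rate is minimax optimal at every fixed fairness level, including the 80% rule. The number of observations needed per state–treatment pair is linear in $K$, whereas it is logarithmic in $K$ without the constraint. Exact fairness costs only a constant factor more than approximate fairness.
- **(iv)** For two groups, binary treatments and arbitrary covariates, we determine, up to a constant, the best bound on the value loss in terms of a Wasserstein distance (Theorem 4).

Several ingredients have precedents. Correcting a distribution by mixing appears in Canonne et al. (2018). Our coin scheme is in the spirit of Bernoulli factories (Keane and O'Brien, 1994; Dughmi et al., 2017). Yin and Wang (2020) use the unbiasedness of an empirical Markov model whose empty cells are filled by an oracle, and we replace that oracle by data. Our lower bound is a quantitative relative of the nonexistence of nonnegative unbiased estimators (Jacob and Thiery, 2015). An extra factor $K$ also arises in reward-free exploration (Jin et al., 2020). Theorem 4 uses smoothing, as in Blanchet et al. (2024), and its extremal example borrows the idea of delayed disclosure (Perrig et al., 2000).

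Section 2 gives the setting and an example, Section 3 the procedure, and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Dynamic Treatment Regimes

The sensitive attribute $S$ takes $m\ge2$ values, with known probabilities $p_s$. Treatments lie in a set $\mathcal A$ of size $L\ge 2$, and binary treatments are coded as $\pm1$. An individual has trajectory $Z=(X_1,A_1,\dots,X_T,A_T,X_{T+1})$ and outcome $R=r(S,Z)\in[0,1]$, where $r$ is known. An observed final response can be included in $X_{T+1}$.

A regime $\pi$ chooses $A_t$ using $S$, the history $H_t=(X_1,A_1,\dots,X_t)$ and independent randomization. In particular, a lottery over regimes is a regime. Let $P_s^\pi$ and $Q_s^\pi$ be the laws of $Z$ and of $\bar A=(A_1,\dots,A_T)$ under $\pi$, given $S=s$. The value of $\pi$ is
$$\mathcal V(\pi)=\sum_sp_s\int r(s,z)\,dP_s^\pi(z),$$
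and $\mathcal V^*=\sup_\pi\mathcal V(\pi)$. We write TV for total variation distance, KL for relative entropy, and $|g|$ for the mass of a nonnegative measure $g$.

### 2.2 Motivation

**Example 1.** Take two equally likely groups, two stages and binary treatments. Let $X_1$ be a uniform sign, with $X_2=X_1$ in group 0 and $X_2=-X_1$ in group 1. For small $\eta>0$, put
$$R=\eta I(A_1=X_1)+\tfrac12I(A_2=X_2).$$
The optimal contrasts are $\eta X_1$ and $X_2/2$. Each has the same law in both groups, so transporting them separately changes nothing. Yet under the optimal regime, $A_1A_2$ determines $S$.

Transporting the second contrast within strata of $A_1$ restores parity, but makes that contrast zero and loses $1/4$ in value. Tossing a coin at stage 1 and acting optimally at stage 2 gives parity at a loss of only $\eta/2$.

Stagewise transport can therefore be either unfair or wasteful. We impose fairness on the sequence itself.

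**Definition 1.** Let $\rho\in(0,1]$. Nonnegative measures $Q=(Q_s)_s$ on $\mathcal A^T$ are *$\rho$-fair* if $Q_s(y)\ge\rho Q_{s'}(y)$ for all $y,s,s'$. A regime is $\rho$-fair if $Q^\pi$ is. The supremum of $\mathcal V$ over $\rho$-fair regimes is denoted by $\mathcal V^*_\rho$.

The case $\rho=1$ is demographic parity. The case $\rho=0.8$ imposes the 80% rule on every event determined by the treatments. The $\rho$-fair tuples form a convex cone. We measure violations by the convex *shortfall*
$$\Delta_\rho(Q)=\max_s\sum_y\Big(\rho\max_{s'}Q_{s'}(y)-Q_s(y)\Big)_+ ,$$
and write $\Delta_\rho(\pi)=\Delta_\rho(Q^\pi)$. For two groups, $\Delta_1(\pi)=\mathrm{TV}(Q_0^\pi,Q_1^\pi)$.

## 3 Methodology

### 3.1 Repairing a Regime

When the model is known, a regime can be repaired by assigning some individuals a whole treatment sequence at baseline.

**Proposition 1.** Let $Q,Q'$ be tuples of probability measures on $\mathcal A^T$, and let $\delta=\Delta_\rho(Q)$. Then $\delta\le m-1$, and there are nonnegative measures $C_s(Q)$, each of mass $\delta$, such that $(Q_s+C_s(Q))_s$ is $\rho$-fair. Moreover,
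$$|\Delta_\rho(Q)-\Delta_\rho(Q')|\le\sum_s\mathrm{TV}(Q_s,Q_s').\tag{1}$$

Apply this to $Q=Q^\pi$. Follow $\pi$ with probability $1/(1+\delta)$, and otherwise give a sequence drawn from $C_S(Q)/\delta$. The resulting regime is $\rho$-fair, so
$$\mathcal V^*_\rho\ge\mathcal V(\pi)-\Delta_\rho(\pi)\qquad\text{for every }\pi.\tag{2}$$
Substituting an estimate of $Q^\pi$ does not in general preserve fairness. The estimate may be biased, and the lottery probability is correlated with the correction. The next procedure removes both effects.

### 3.2 Estimation Procedure

Let the covariates take $K$ values, and call a triple $(t,x,a)$ a *cell*. We observe $n$ trajectories per group and form $m+1$ disjoint folds, numbered $0,\dots,m$. For each group, a fold contains a *main half* and a *reserve half*, each of size $n_0=\lfloor n/(2m+2)\rfloor$. A fold fits a Markov model $\widehat P$, group by group, as follows.

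1. Go through the cells in order of increasing $t$. For each cell, take the first reserve trajectory that has $(X_t,A_t)=(x,a)$ and has not already been taken. Record its next state as $\zeta_{s,t,x,a}$. If there is no such trajectory, the fold *fails*.
2. Estimate the initial law and the transition laws by their frequencies in the main half. For a cell that the main half never visits, use the point mass at $\zeta_{s,t,x,a}$.

**Algorithm 1** (post-processing).

*Input:* a level $\rho$, a fixed default sequence $y_0$, and a base regime $\pi$ independent of folds $1,\dots,m$.

*Output:* the following regime $\widehat\pi$.

1. If any of folds $1,\dots,m$ fails, give $y_0$ to everyone.
2. Otherwise let $\widehat Q^{(j)}$ be the sequence laws of $\pi$ in the model fitted by fold $j$. Put $\delta_j=\Delta_\rho(\widehat Q^{(j)})$ and $C_s^{(j)}=C_s(\widehat Q^{(j)})$.
3. For each new individual, toss $m$ independent coins with head probabilities $\delta_j/(m-1)$.
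   - If there are no heads, follow $\pi$.
   - If coin $j$ is the only head, follow $\pi$ with probability $1/m$. Otherwise give a sequence drawn from $C_S^{(j)}/\delta_j$.
   - If there are two or more heads, give $y_0$.

### 3.3 Computational Aspects

Any learning method can supply the base regime. The *plug-in base regime* maximizes the fitted value among regimes that are $\rho$-fair in the model fitted by fold 0. If fold 0 fails, it assigns $y_0$. Every regime is a lottery over finitely many deterministic regimes, so this is a finite linear program. We do not claim that it can be solved in time polynomial in $T$.

## 4 Theoretical Results

Theorems 1–3 use the following conditions.

- **(A1)** Each $X_t$ takes $K$ values. Under every regime, $X_1$ has law $\kappa_{s,0}$ in group $s$, and $X_{t+1}$ has conditional law $\kappa_{s,t}(\cdot\mid X_t,A_t)$ given the past. The training trajectories are independent and follow one unknown, possibly history-dependent, regime.
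- **(A2)** In the training data, $P(X_t=x,A_t=a\mid S=s)\ge\lambda$ for all $s,t,x,a$.

Condition (A1) includes the absence of unmeasured confounding. Below, $E$ averages over the training sample. Thus $EQ_s^{\widehat\pi}$ is the law of the treatments received by a new member of group $s$. Put
$$\varepsilon_n=\sqrt{\frac{TK}{n\lambda}}.$$

**Theorem 1 (Exact fairness).** Under (A1), for every $n$, every $\rho\in(0,1]$ and every base regime in Algorithm 1, the laws $(EQ_s^{\widehat\pi})_s$ are $\rho$-fair. In particular, for $\rho=1$ the treatment sequence of a new individual is independent of $S$.

**Theorem 2 (Convergence rate).** Assume (A1) and (A2). There is a constant $C$, depending only on $m$ and $L$, such that for every $\rho$ and every base regime $\pi$ in Algorithm 1,
$$E\{\mathcal V(\pi)-\mathcal V(\widehat\pi)\}\le E\Delta_\rho(\pi)+C\varepsilon_n.$$
With the plug-in base regime,
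$$\mathcal V^*_\rho-E\mathcal V(\widehat\pi)\le C\varepsilon_n,\qquad E\Delta_\rho(\widehat\pi)\le C\varepsilon_n .$$

The last inequality controls unfairness conditional on the training sample.

**Theorem 3 (Minimax lower bound).** Let $m=L=2$, $p_0=p_1=1/2$ and $\rho\in(0,1]$. Suppose that
$$K\ge5,\qquad T\ge8\log_2K,\qquad\lambda\le\frac{\rho}{8K},\qquad\max\{T,\ n\lambda/K\}\ge(\log_2K)^2 .$$
There is an outcome function $r$ such that, for every learning procedure $\widehat\pi$, some model satisfying (A1) and (A2) has
$$\max\Big\{\mathcal V^*_\rho-E\mathcal V(\widehat\pi),\ \Delta_\rho\big(EQ^{\widehat\pi}\big)\Big\}\ge c_\rho\min\{1,\varepsilon_n\}.$$
The constant $c_\rho>0$ depends only on $\rho$. The procedure may know the propensities.

In this range, the minimax regret among exactly $\rho$-fair procedures is therefore of order $\min\{1,\varepsilon_n\}$, with no logarithmic gap. By convexity, $\Delta_\rho(EQ^{\widehat\pi})\le E\Delta_\rho(\widehat\pi)$. Hence no procedure can make both its regret and its conditional shortfall of smaller order.

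**Remark 1.** The factor $K$ is caused by fairness. Without the constraint, backward induction has regret $O(T^{5/2}\sqrt{\log K/(n\lambda)})$ in the same model class. For sharper unconstrained bounds with additive outcomes, see Yin et al. (2021). When $T$ is of order $\log^2K$, a polylogarithmic value of $n\lambda$ thus suffices without fairness, while order $K\log^2K$ is needed with it. Theorem 3 also holds for an outcome that is an average of stagewise rewards, if the regret in its conclusion is multiplied by $T$.

We now drop (A1) and (A2), and allow covariates in any standard Borel space. Take two groups and binary treatments. Let $f_t^*(h,s)$ be the optimal contrast at stage $t$: the mean outcome after treatment $1$ minus that after treatment $-1$, with optimal treatment thereafter. Let $H_t(y)$ be the potential history under the fixed sequence $y$. Define
$$F=\big(f_t^*(H_t(y),S)\big)_{t\le T,\ y\in\mathcal A^T},\qquad\|F\|=\max_y\Big(\sum_tF_t(y)^2\Big)^{1/2}.$$
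Let $W$ be the Wasserstein-1 distance, in this norm, between the laws of $F$ in the two groups. We use contrasts because rescaling a decision function changes such distances without changing its value.

**Theorem 4 (Value loss).** For two groups and binary treatments,
$$\mathcal V^*-\mathcal V_1^*\le\sqrt{TW/2}.$$
For $T=1$, the loss is also at most $W/4$. For every $T\ge2$ and $w>0$, there is a model with $W\le w$ and
$$\mathcal V^*-\mathcal V_1^*\ge\tfrac18\min\{1,\sqrt{Tw}\}.$$

The distance $W$ depends on the joint law of the potential histories, which data need not identify. The upper bound holds for every such law compatible with the model. In the extremal examples, treatments do not affect covariates.

## 5 Discussion

In finite Markov models, parity of the whole treatment sequence can be guaranteed from observational data with a polynomial sample size. Theorems 2 and 3 identify that sample size. Theorem 4 shows that a Wasserstein distance still controls the value loss with several stages, but the exponent falls from $1$ to $1/2$.

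Exactness is averaged over the training sample, as in conformal inference. Conditional on the sample, we only bound the shortfall. The rates assume finitely many states and uniform overlap, and their dependence on $m$, $L$ and $\rho$ is not optimized. Sharp rates for very short horizons, for additive outcomes and for smooth continuous-state models remain open. No numerical study is reported.

## Supplementary Material

### S1 Proof of Proposition 1

Let $\bar Q=\max_sQ_s$ pointwise. The function $u\mapsto\sum_y(u\bar Q(y)-Q_s(y))_+$ is continuous and nondecreasing. At $u=1$ it equals $|\bar Q|-1$ for every $s$. Hence $\delta\le|\bar Q|-1\le m-1$, and there is a smallest $u_s\in[\rho,1]$ at which the function equals $\delta$.

Put $C_s=(u_s\bar Q-Q_s)_+$. Then $\rho\bar Q\le Q_s+C_s\le\bar Q$ for all $s$, which gives $\rho$-fairness.

For (1), sum the following pointwise inequality over $y$, maximize over $s$, and then exchange $Q$ and $Q'$:
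$$(\rho\bar Q-Q_s)_+\le(\rho\bar Q'-Q'_s)_++\sum_{s'\ne s}(Q_{s'}-Q'_{s'})_++(Q'_s-Q_s)_+ .\qquad\square$$

### S2 The fitted model

In S2 and S3, constants depend only on $m$ and $L$. For a successful fold, put $e=\sum_s\sup_\pi\mathrm{TV}(\widehat P_s^\pi,P_s^\pi)$.

**Lemma 1.** (a) Under (A1), if success has positive probability, then $E[\widehat P_s^\pi\mid\text{success}]=P_s^\pi$ for every fixed $\pi$.

(b) Under (A1) and (A2), $P(\text{failure})+E[e\,I(\text{success})]\le C\varepsilon_n$.

*Proof.* (a) Draw independent variables $\zeta_{s,t,x,a}\sim\kappa_{s,t}(\cdot\mid x,a)$ in advance. Generate the reserve trajectories stage by stage. When a trajectory is taken, use the corresponding $\zeta$ as its next state. All its other moves use its own independent randomness.

Selection at stage $t$ depends only on the data up to $(X_t,A_t)$, so this construction has the correct law. A trajectory that has been taken is never inspected again. Hence success is independent of all the $\zeta$'s and of the main half.

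Condition on success. Let $\mathcal G_t$ be generated by the main half up to $(X_t,A_t)$ and by the $\zeta$'s of earlier stages. The estimates $\widehat\kappa_{s,0},\dots,\widehat\kappa_{s,t-1}$ are $\mathcal G_t$-measurable. Whether or not a cell is empty,
$$E[\widehat\kappa_{s,t}(x'\mid x,a)\mid\mathcal G_t]=\kappa_{s,t}(x'\mid x,a).$$
Now $\widehat P_s^\pi(z)$ equals $\widehat\kappa_{s,0}(x_1)\prod_t\widehat\kappa_{s,t}(x_{t+1}\mid x_t,a_t)$ times a factor depending only on $\pi,s,z$. Taking conditional expectations backwards in $t$ proves (a).

(b) Let $N=n_0\lambda/2$. We may assume that $N\ge TKL$ and $\varepsilon_n\le1$, since otherwise the claim holds by enlarging $C$. By the Chernoff bound, the probability that some cell has fewer than $N$ visits in some half is at most
$$2mTKL\exp(-N/4)\le8mTKL/N\le C\varepsilon_n .$$
Outside this event the fold succeeds, because fewer than $TKL$ trajectories of a group have been taken before any step.

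By the chain rule, simultaneously for all $\pi$,
$$\mathrm{KL}(\widehat P_s^\pi\|P_s^\pi)\le\mathrm{KL}(\widehat\kappa_{s,0}\|\kappa_{s,0})+\sum_{t=1}^T\max_{x,a}\mathrm{KL}\big(\widehat\kappa_{s,t}(\cdot\mid x,a)\,\|\,\kappa_{s,t}(\cdot\mid x,a)\big).$$
Agrawal (2020) proved that the empirical law $\widehat\kappa$ of $N'$ independent draws from a law $\kappa$ on $K$ points satisfies
$$E\exp\{u\,\mathrm{KL}(\widehat\kappa\|\kappa)\}\le(1-u/N')^{-(K-1)},\qquad 0\le u<N'.$$
Apply this conditionally on $\mathcal G_t$, with $u=N/2$. By Jensen's inequality, the maximum over stage-$t$ cells with at least $N$ visits has mean at most $(2/N)\log(KL2^K)\le CK/N$. The same bound holds for the initial law. Pinsker's and Jensen's inequalities finish the proof. $\square$

### S3 Proofs of Theorems 1 and 2

*Theorem 1.* Condition on the base regime $\pi$. If one of folds $1,\dots,m$ fails, all groups receive $y_0$, which is fair. Condition instead on their success. These folds remain independent and identically distributed.

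Put $q=E\delta_1/(m-1)$. A new individual follows $\pi$ with probability
$$(1-q)^m+\frac1m\cdot mq(1-q)^{m-1}=(1-q)^{m-1}.$$
This choice is independent of the individual's potential trajectories. The corrections contribute the measure
$$\sum_{j=1}^m(1-q)^{m-1}\cdot\frac{m-1}{m}\cdot\frac{EC_s^{(j)}}{m-1}=(1-q)^{m-1}EC_s^{(1)} .$$
By Lemma 1(a), $Q_s^\pi=E\widehat Q_s^{(1)}$. The sequence law in group $s$ is therefore
$$(1-q)^{m-1}E\big[\widehat Q_s^{(1)}+C_s^{(1)}\big]$$
plus a mass at $y_0$ that does not depend on $s$. The tuple inside the expectation is always $\rho$-fair. Since the $\rho$-fair tuples form a convex cone, the law is $\rho$-fair, and it remains so when the conditioning is removed. $\square$

*Theorem 2.* Let $\widehat\beta$ be the probability, given the data, that the lottery does not select $\pi$. Since $1-(1-q)^{m-1}\le(m-1)q$, inequality (1) and Lemma 1(b) give
$$E\widehat\beta\le E\Delta_\rho(\pi)+C\varepsilon_n.$$
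Also,
$$\mathcal V(\widehat\pi)\ge\mathcal V(\pi)-\widehat\beta,\qquad\Delta_\rho(\widehat\pi)\le\Delta_\rho(\pi)+m\widehat\beta.\tag{3}$$
This proves the first claim.

Suppose that fold 0 succeeds, with error $e$. By (1), a $\rho$-fair regime $\pi^\circ$ has fitted shortfall at most $e$. Its fitted value is at least $\mathcal V(\pi^\circ)-e$. By (2), applied in the fitted model, the plug-in regime $\pi$ has fitted value at least $\mathcal V^*_\rho-2e$. Hence $\mathcal V(\pi)\ge\mathcal V^*_\rho-3e$ and $\Delta_\rho(\pi)\le e$. Lemma 1(b) and (3) give the remaining claims. $\square$

*The unconstrained bound in Remark 1.* Let $v_t^*$ be the true optimal value functions. By backward induction, the fitted optimal action values have uniform error at most
$$\sum_t\max_{s,h_t,a}\Big|\sum_{x'}(\widehat\kappa_{s,t}-\kappa_{s,t})(x'\mid x_t,a)\,v^*_{t+1}(s,h_t,a,x')\Big|.$$
Each maximum involves at most $m(KL)^T$ fixed functions with values in $[0,1]$. By Hoeffding's inequality and the Chernoff bound for cell counts, its mean is $O(\sqrt{T\log K/(n\lambda)})$. The greedy regime loses at most $2T$ times the uniform error. $\square$

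### S4 Proof of Theorem 3

**Step 1: the models.** Put $b=\lfloor\log_2(K-1)\rfloor-1$, $M=2^b$ and $T'=\lfloor(T-1)/2\rfloor$. Then $K/4\le M\le K/2$ and $T'\ge\max\{4b,T/3\}$.

There are $2M$ *responsive* states $(z,\sigma)\in\{\pm1\}^b\times\{\pm1\}$. The other $K-2M\ge1$ states are *idle* and absorbing. The initial state is responsive with probability $\alpha_0=1/4$ in group 0 and $\alpha_1=\rho/4$ in group 1. It is uniform within each type.

For $1\le i\le T'$, *round* $i$ consists of stages $2i$ and $2i+1$. In a responsive state, the *correct* treatment is $\sigma$ at stage $2i$ and $z_{1+(i\bmod b)}$ at stage $2i+1$. At the remaining stages, including stage 1, it is $+1$.

A responsive state can change only on entering a round $i\in\{2,\dots,T'\}$. Independently, with probability $1/(4b)$, it then *refreshes*: $\sigma$ changes sign and $z$ is replaced by $z'$. In group 0, if the preceding treatment was correct, $z'$ has probability
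$$\frac{1+z_1z_1'\tanh\theta_j}{M},\qquad j=(i,z_2,\dots,z_b,z_2',\dots,z_b').$$
In all other cases $z'$ is uniform. The unknown real vector $\theta$ has at most $TM^2$ coordinates.

A responsive individual has outcome 1 if all treatments are correct, and 0 otherwise. An idle individual has outcome $1/2$ if $S=1$ and $A_1=1$, and outcome 1 otherwise.

In responsive states, the training regime gives the correct treatment with probability $8M\lambda/\rho\le1/2$. In idle states it tosses a fair coin. The transition matrices are doubly stochastic, so the state stays uniform within each type. Responsive cells have probability at least $(\rho/4)(2M)^{-1}(8M\lambda/\rho)=\lambda$, and idle cells at least $3/(8K)$. Thus (A2) holds for every $\theta$.

Let $N_j^\pm$ count the training transitions governed by $\theta_j$ with $z_1z_1'=\pm1$, and put $N_j=N_j^++N_j^-$. The likelihood satisfies
$$\mathcal L_\theta\propto\prod_j\exp\{(N_j^+-N_j^-)\theta_j\}(\cosh\theta_j)^{-N_j}.\tag{4}$$
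For every $\theta$, the count $N_j$ is binomial with mean
$$\mu=n\cdot\frac14\cdot\frac2M\cdot\frac{8M\lambda}{\rho}\cdot\frac1{4b}\cdot\frac2M=\frac{2n\lambda}{\rho bM}.$$

**Step 2: reduction to nonnegative estimation.** Let $w_\theta$ be the sequence law of a responsive member of group 0 who is always treated correctly. In group 1 the corresponding law is $w_0$, the case $\theta=0$. These laws have a common support $\mathcal Y$, all of whose elements begin with $+1$. Put
$$\tau_\theta=\frac\rho4(w_\theta-w_0)_+ .$$

Consider the following regime. Treat responsive individuals correctly. Use idle individuals to raise the measure on $\mathcal Y$ to $\alpha_s\max(w_\theta,w_0)$ in group $s$. Give $(-1,\dots,-1)$ to the remaining idle individuals.

The two measures on $\mathcal Y$ have ratio $\rho$, and masses $\beta\le1/2$ and $\rho\beta$. The remaining sequence also satisfies the constraint, because
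$$1-\beta-\rho(1-\rho\beta)=(1-\rho)\{1-(1+\rho)\beta\}\ge0.$$
The regime is thus $\rho$-fair, and $\mathcal V^*_\rho\ge1-|\tau_\theta|/4$.

Now fix a procedure. Write $\mathrm{Reg}$ and $\Delta$ for the two quantities in the theorem. For $y\in\mathcal Y$, let $\widehat g(y)$ be the probability, given the data and $S=1$, that a new individual is idle and receives $y$. This is a function of the data alone, with $\widehat g\ge0$ and $|\widehat g|\le1$. Put $g=E_\theta\widehat g$.

Let $d_s$ be the probability, given $S=s$, that a new individual is responsive and receives some incorrect treatment. Put $d=d_0+d_1$. Then $E\mathcal V(\widehat\pi)\le1-d/2-|g|/4$, so
$$4\,\mathrm{Reg}\ge2d+|g|-|\tau_\theta|.$$
There are nonnegative measures $u_s$ with $|u_s|\le d_s$ such that, on $\mathcal Y$,
$$EQ_0^{\widehat\pi}\ge w_\theta/4-u_0,\qquad EQ_1^{\widehat\pi}\le\rho w_0/4+g+u_1 .$$
Hence $|(\tau_\theta-g)_+|\le d+\Delta$, and
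$$\|E_\theta\widehat g-\tau_\theta\|_1=|g|-|\tau_\theta|+2|(\tau_\theta-g)_+|\le4\,\mathrm{Reg}+2\Delta.\tag{5}$$
It remains to bound this *bias* from below.

**Step 3: the prior.** Put
$$\nu=\frac{T'}{4b}\ge1,\qquad\Lambda=C_1\max\{\mu,\nu\},\qquad\epsilon=\sqrt{\nu/\Lambda}.$$
The constant $C_1\ge24$ will be large and will depend only on $\rho$. Thus $\Lambda^{-1/2}\le\epsilon\le C_1^{-1/2}$, and $\epsilon$ can be taken as small as needed. Since $\nu/\mu\ge\rho\varepsilon_n^2/96$,
$$\epsilon^2\ge C_1^{-1}\min\{1,\rho\varepsilon_n^2/96\}.\tag{6}$$
Give the $\theta_j$ independent $N(0,1/\Lambda)$ priors. Denote the prior density by $\phi$, and prior expectation and probability by $\mathbb E$ and $\mathbb P$.

Let $G$ be the event that all $N_j\le6\Lambda$. The last assumption of the theorem gives $\max\{\mu,\nu\}\ge b/12$. Hence $T\le12b\nu\le\Lambda^2$ and $M^2\le2^\Lambda$. By the Chernoff bound, for every $\theta$,
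$$P_\theta(G^c)\le TM^2\,2^{-6\Lambda}\le\Lambda^22^{-5\Lambda}.\tag{7}$$

**Step 4: informative sequences.** A sequence $y\in\mathcal Y$ reveals $\sigma$ in every round, so it determines the refresh rounds. Let $J'$ be their number.

Call a refresh into round $i$ *isolated* if $b+1\le i\le T'-b+1$ and there is no other refresh within $b-1$ rounds. For such a refresh, rounds $i-b,\dots,i-1$ reveal $z$, and rounds $i,\dots,i+b-1$ reveal $z'$. Thus $y$ determines the index $j$ and the sign $\omega_j=z_1z_1'$. Let $\mathcal J$ be the set of these indices, and let $J$ be its size.

Under $w_0$, the mean of $J$ is
$$(T'-2b+1)\frac1{4b}\Big(1-\frac1{4b}\Big)^{2b-2}\ge\frac\nu4.$$
Also $J\le J'$, and $J'$ has mean at most $\nu$ and second moment at most $2\nu^2$. By the Paley–Zygmund and Markov inequalities, the set of $y$ with
$$\nu/8\le J\le J'\le256\nu\tag{8}$$
has $w_0$-probability at least $1/128-1/256=1/256$.

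Fix such a $y$, and put $\ell(\theta)=w_\theta(y)/w_0(y)$. This ratio is a fixed convex combination, over state paths compatible with $y$, of products of $J'$ factors $1\pm\tanh\theta_j$. The factors in each product involve distinct coordinates. Therefore $\mathbb E\ell=1$ and
$$\mathbb E(\ell-1)^2\le(1+1/\Lambda)^{J'}-1\le(23\epsilon)^2.\tag{9}$$

The isolated factors are common to all these paths. Hence
$$\ell=B\prod_{j\in\mathcal J}(1+\xi_j),\qquad\xi_j=\tanh(\omega_j\theta_j),$$
where $B>0$ has prior mean 1 and does not involve the coordinates in $\mathcal J$.

The $\xi_j$ are independent and symmetric. For large $C_1$ their variance $v$ lies in $[1/(2\Lambda),1/\Lambda]$, and $\mathbb E\xi_j^4\le3/\Lambda^2$. By Hölder's inequality, $\Xi=\sum_{j\in\mathcal J}\xi_j$ satisfies
$$\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{(\mathbb E\Xi^4)^{1/2}}\ge\sqrt{\frac{J}{24\Lambda}}\ge\frac\epsilon{14}.$$
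The remainder $\prod_j(1+\xi_j)-1-\Xi$ has second moment $(1+v)^J-1-Jv\le(256\epsilon^2)^2$. Averaging over $B$ and using Jensen's inequality, we obtain, for small $\epsilon$,
$$\mathbb E(\ell-1)_+=\tfrac12\mathbb E|\ell-1|\ge\tfrac12\big(\epsilon/14-256\epsilon^2\big)\ge\epsilon/40.\tag{10}$$

**Step 5: a shift that makes the target vanish.** For a constant $D$, put $h_j=D\omega_j/\sqrt{\nu\Lambda}$ for $j\in\mathcal J$, and $h_j=0$ otherwise. Then $\Lambda\|h\|_2^2\le256D^2$.

The derivative of $\log(1+\tanh u)$ is at least $1/5$ for $u\le1$. So if $|\theta_j|\le1$ for all $j\in\mathcal J$, then
$$\ell(\theta-h)\le\ell(\theta)\exp(-D\epsilon/40).$$
Let $\Omega=\{\theta:\ell(\theta-h)\le1\}$. By Chebyshev's inequality and (9),
$$\mathbb P(\Omega^c)\le J/\Lambda+\mathbb P(\ell-1>D\epsilon/40)\le256\epsilon^2+(920/D)^2.$$
Fix an absolute constant $D$, and take $C_1$ large, so that this is at most $1840^{-2}$. Then (9), (10) and the Cauchy–Schwarz inequality give
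$$\mathbb E[(\ell-1)_+I(\Omega)]\ge\epsilon/80.\tag{11}$$

**Step 6: a three-point inequality.** Define
$$\Phi(\theta)=\phi(\theta)\,\frac{E_\theta[\widehat g(y)I(G)]}{(\rho/4)\,w_0(y)}\ge0,\qquad \mathrm{err}=\int\big|\Phi-\phi\,(\ell-1)_+\big|\,d\theta.$$
For data in $G$, formula (4) shows that the Hessian of $\log(\phi(\theta)\mathcal L_\theta)$ is at least $-7\Lambda$ times the identity. With the absolute constant $\Gamma=\exp(1792D^2)$, it follows that
$$\{\phi(\theta)\mathcal L_\theta\}^2\le\Gamma\,\phi(\theta-h)\mathcal L_{\theta-h}\;\phi(\theta+h)\mathcal L_{\theta+h}.$$
Take square roots and multiply by the nonnegative weight $\widehat g(y)I(G)$. Sum over the data, integrate over $\Omega$, and apply the Cauchy–Schwarz inequality. This gives
$$\Big(\int_\Omega\Phi\Big)^2\le\Gamma\int_{\{\ell\le1\}}\Phi\ \int\Phi .$$
By (11), $\int_\Omega\Phi\ge\epsilon/80-\mathrm{err}$. The target vanishes on $\{\ell\le1\}$, so $\int_{\{\ell\le1\}}\Phi\le\mathrm{err}$. By (9), $\int\Phi\le\mathrm{err}+23\epsilon$. Consequently
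$$(\epsilon/80-\mathrm{err})_+^2\le\Gamma\,\mathrm{err}\,(\mathrm{err}+23\epsilon),$$
and so $\mathrm{err}\ge c_0\epsilon$ for an absolute constant $c_0>0$.

Sum over the sequences satisfying (8), and use (7) and $|\widehat g|\le1$:
$$\mathbb E\|E_\theta\widehat g-\tau_\theta\|_1\ge\frac{\rho c_0\epsilon}{1024}-\Lambda^22^{-5\Lambda}.$$
Since $\epsilon\ge\Lambda^{-1/2}$ and $\Lambda\ge C_1$, the right side is at least $\rho c_0\epsilon/2048$ once $C_1$ is large in terms of $\rho$. Together with (5) and (6), this proves the theorem. $\square$

For the additive version in Remark 1, give responsive individuals the fraction of stages treated correctly, and replace the idle outcome $1/2$ by $1-1/(2T)$. Both loss bounds in Step 2 are then divided by $T$. Thus (5) holds with $T\,\mathrm{Reg}$ in place of $\mathrm{Reg}$, and the other steps are unchanged.

### S5 Proof of Theorem 4

*Upper bound.* Let $\psi(u)=1/(1+\exp(-u))$ and $\eta>0$. Let $\pi$ give treatment $a$ at stage $t$ with probability $\psi(af_t^*/\eta)$. Telescoping the optimal value functions gives
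$$\mathcal V^*-\mathcal V(\pi)=E_\pi\sum_t|f_t^*|\,\psi(-|f_t^*|/\eta)\le T\eta/2 .$$

Given $F$, the sequence $y$ has probability $\prod_t\psi(y_tF_t(y)/\eta)$ in either group. The relative entropy between Bernoulli laws with means $\psi(u)$ and $\psi(u')$ is at most $(u-u')^2/8$. By the chain rule and Pinsker's inequality, the sequence laws for two arrays $F,F'$ are within $\|F-F'\|/(4\eta)$ in total variation.

Averaging over an optimal coupling gives $\Delta_1(\pi)\le W/(4\eta)$. By (2),
$$\mathcal V^*-\mathcal V_1^*\le\inf_{\eta>0}\Big(\frac{T\eta}2+\frac W{4\eta}\Big)=\sqrt{TW/2}.$$

*One stage.* Couple the two contrasts optimally as $(F^0,F^1)$. Each individual draws the other coordinate from its conditional law, and is treated if $p_0F^0+p_1F^1>0$. This rule is fair. Its loss is
$$E\big[\min(p_0|F^0|,p_1|F^1|)\,I(F^0F^1<0)\big]\le p_0p_1W\le W/4.$$

*Lower bound.* Let $k=2^j$ be the largest power of two not exceeding $T/2$. Then $k>T/4$ and $k+j+1\le T$. Put $\gamma=\min\{1,\sqrt{kw}\}$, and take equally likely groups.

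Stages $1,\dots,k$ reveal independent uniform signs $U_1,\dots,U_k$. Stage $k+1$ reveals $(J,B)$, where $J$ is uniform on $\{1,\dots,k\}$ and $B=U_J\xi$. The sign $\xi$ has mean $\gamma$ in group 0 and $-\gamma$ in group 1. Within each group, $U$, $J$ and $\xi$ are independent. Fix a bijection $\mathrm{code}:\{1,\dots,k\}\times\{\pm1\}\to\{\pm1\}^{j+1}$, and put
$$R=\frac\gamma{2k}\sum_{t\le k}I(A_t=U_t)+\frac12I\big\{(A_{k+1},\dots,A_{k+j+1})=\mathrm{code}(J,B)\big\}.$$

For $t\le k$, we have $f_t^*=\gamma U_t/(2k)$. Later contrasts depend only on $(J,B)$ and past treatments. The vector $(J,B,(U_t)_{t\ne J})$ has the same law in both groups and is independent of $\xi$. Couple it identically, and couple the two versions of $\xi$ so that they differ with probability $\gamma$. Only $U_J=B\xi$ can then differ, so $W\le\gamma^2/k\le w$.

Take any fair regime. In group $s$, let $d_s$ be the expected fraction of stages $t\le k$ with $A_t\ne U_t$, and let $e_s$ be the probability that the code is wrong. The pair $(J,\xi)$ is independent of $(U,A_1,\dots,A_k)$ within each group, so
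$$E[A_JB\mid S=s]=(-1)^s\gamma(1-2d_s).$$
Decode $(\widehat J,\widehat B)$ from the treatments. The statistic $A_{\widehat J}\widehat B$ is a function of $\bar A$, so it has the same mean in both groups. In group $s$ it differs from $A_JB$ with probability at most $e_s$. Hence
$$\gamma(1-2d_0)+\gamma(1-2d_1)\le2(e_0+e_1).$$
The value loss is therefore
$$\tfrac14\{\gamma(d_0+d_1)+e_0+e_1\}\ge\gamma/4\ge\tfrac18\min\{1,\sqrt{Tw}\}.\qquad\square$$
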